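# Three-State Fully Distributed Protocols for Stabilizable and Detectable Linear Agents on Rooted Directed Graphs: A Model-Free Design and a Matching Lower Bound for Smooth Settling Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many internal states a fully distributed consensus protocol needs, in the worst case, when identical linear agents measure only relative outputs and exchange no messages. We consider smooth time-invariant protocols that *settle*: from every initial condition, the control inputs vanish and each protocol state tends to an equilibrium or a periodic orbit. We construct a protocol with three scalar states whose design uses only the numbers of inputs and outputs. It settles and achieves exact state consensus for all stabilizable and detectable agents, of any order, on every weighted directed graph with a directed spanning tree. The graph may also switch among finitely many such graphs at a bounded rate. We then exhibit a fourth-order agent for which no smooth settling protocol with fewer than three states works on all weighted two-node leader-follower graphs, even when the model is known. The construction is an existence result and gives no practical bound on transients.

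## I. Introduction

In a consensus problem, a group of dynamical systems must reach a common trajectory by local interaction. A protocol is called fully distributed if its design requires no information about the interaction graph. For general linear agents, such protocols are usually built from observers, so their order grows with the order $n$ of the agents. This paper asks whether that growth is necessary.

### A. Motivations and Related Works

Fully distributed state feedback protocols for directed graphs were given in [2]. Our starting point is the output feedback theorem of Lv, Li, Duan, and Chen [1, Theorem 1], which achieves consensus of stabilizable and detectable agents on any fixed strongly connected graph. Their protocol has $2n+1$ states per agent and is designed from the agent model. Each agent measures its own output and transmits observer outputs to its neighbors.

Later work relaxed several of these requirements. Distributed observers driven by relative outputs appear in [3]. Messages are eliminated in [4] by observers that decouple unknown inputs, which restricts the admissible agents. An observer of order $n-\operatorname{rank}C$ is used in [5]. The recent communication-free protocol in [6] also handles bounded disturbances, but requires a known, left-invertible, minimum-phase model of relative degree one. Unknown models are treated by data-driven methods in [7], with communication and with filters whose order is proportional to $n$.

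Our tools come from the control of a single plant. Mårtensson [8] stabilized unknown plants by moving through a dense set of controllers at a speed set by the signal energy. Miller [9] showed that a time-varying controller of finite order can dispense with a bound on the plant order. Byrnes, Helmke, and Morse [10] identified the obstruction for time-invariant adaptive controllers whose states converge. The ability of periodic feedback to overcome limits on order, gain margin, and decentralization is known from [11]–[13]. These works do not determine the least order of a protocol for a network in which the agents have no labels, no common time origin, and no shared tuning parameter.

### B. Our Contributions

Theorem 1 shows that three states suffice for all stabilizable and detectable agents. It keeps the conclusions of [1, Theorem 1], namely exact consensus and convergence of the adaptive parameters, under the following weaker requirements.

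| | [1, Theorem 1] | Theorem 1 below |
|---|---|---|
| States per agent | $2n+1$ | $3$ |
| Design data | $(A,B,C)$ | numbers of inputs and outputs |
| Measurement | own output | one sum of relative outputs |
| Messages | observer outputs | none |
| Graph | fixed, strongly connected | finitely many graphs with spanning trees, bounded switching rate |

The three states are a memory, an adaptive parameter, and a clock phase. The clocks run at the same rate but need not be synchronized.

Theorem 2 shows that three cannot be lowered among smooth time-invariant settling protocols that use only relative outputs. There is a fixed, known agent for which two states suffice on any one weighted two-node leader-follower graph, but no two-state protocol works for all weights. Thus three is the exact worst-case order in this class, whether or not the model is known. We are not aware of an earlier result that determines this order.

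### C. Outline of This Paper

Section II collects the preliminaries. Section III constructs the protocol, and Section IV proves the lower bound. Section V gives two examples, and Section VI concludes the paper.

## II. Mathematical Preliminaries

*Notations:* The symbol $\|\cdot\|$ denotes the Euclidean or induced norm, $\|\cdot\|_\infty$ the supremum norm, and $\|\cdot\|_t$ the norm of $L_2[0,t]$. The vectors $e_1,\dots,e_n$ form the standard basis of $\mathbf R^n$. Smooth means $C^\infty$. Manifolds are second countable and have no boundary.

A weighted directed graph on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$, with $a_{ii}=0$ and $a_{ij}>0$ exactly when there is an edge from $j$ to $i$. Its Laplacian $L=[l_{ij}]$ has $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$. The graph has a directed spanning tree if some node has a directed path to every other node. We fix $Q\in\mathbf R^{(N-1)\times N}$ with orthonormal rows orthogonal to the all-ones vector, so that $L=LQ^TQ$.

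**Lemma 1** ([14]). *If the graph has a directed spanning tree, then zero is a simple eigenvalue of $L$, and the remaining eigenvalues, which are those of $QLQ^T$, have positive real parts.*

A linear system is uniformly exponentially stable (UES) if its transition matrix from $t_0$ to $t\ge t_0$ has norm at most $ce^{-\alpha(t-t_0)}$ for fixed $c,\alpha>0$. The following standard facts follow from variation of constants.

**Lemma 2.** *A block triangular linear system with bounded coefficients is UES if and only if its diagonal blocks are. If a UES system with state $X$ is driven by an additive input $b$, then $\|X\|_t\le c'(\|X(0)\|+\|b\|_t)$ with $c'$ independent of $t$. If $b\in L_2$, then $X(t)\to0$.*

**Lemma 3** (Dirichlet; see [15, Ch. XI]). *For real numbers $\alpha_1,\dots,\alpha_N$ and $\epsilon>0$, there are arbitrarily large integers $q$ such that every $q\alpha_i$ is within $\epsilon$ of an integer.*

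An equilibrium is *linearly unstable* if its Jacobian has an eigenvalue with positive real part. A periodic orbit is *linearly unstable* if it has a Floquet multiplier of modulus greater than one. The next lemma uses a known argument; compare [10], [17] for equilibria.

**Lemma 4.** *Consider a smooth vector field on a manifold, with all solutions defined for $t\ge0$. The points whose solutions converge to a linearly unstable equilibrium or periodic orbit form a set of measure zero.*

*Proof.* We use the center-stable manifold theorem [16, Theorem III.7] in the following form. Suppose the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the points whose forward iterates remain in some fixed small neighborhood lie in a $C^1$ disc of positive codimension.

Call an open set *thin* if the points whose forward solutions stay in it form a null set. Applying the theorem to the time-one map gives a thin neighborhood of each linearly unstable equilibrium. For a linearly unstable periodic orbit, apply it to a return map. Every solution that stays close to the orbit then meets a disc of codimension at least two in the manifold. The union of the solution curves through that disc is null, so the orbit also has a thin neighborhood.

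Each orbit is compact, so its thin neighborhood can be chosen as a finite union of members of a fixed countable base. Hence countably many thin sets suffice. A solution converging to one of these orbits stays in one of these sets from some integer time on. The time-$k$ maps are local diffeomorphisms, so their preimages of null sets are null. ∎

## III. A Three-State Adaptive Output Feedback Protocol for Directed Graphs

Consider $N\ge2$ agents

$$
\dot x_i=Ax_i+Bu_i+\omega_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N, \tag{1}
$$

where $x_i\in\mathbf R^n$, $u_i\in\mathbf R^p$, $y_i\in\mathbf R^m$, and $\omega_i\in L_2[0,\infty)$ is a disturbance. Agent $i$ measures only

$$
z_i=\sum_{j=1}^Na_{ij}(t)(y_i-y_j). \tag{2}
$$

**Assumption 1.** The pair $(A,B)$ is stabilizable and the pair $(A,C)$ is detectable.

**Assumption 2.** The graph is piecewise constant and takes finitely many values, each having a directed spanning tree. For some integer $J$, it switches at most $J$ times in any interval of length one.

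A *protocol of order $r$* is a system

$$
\dot\zeta_i=f(\zeta_i,z_i),\qquad u_i=g(\zeta_i,z_i), \tag{3}
$$

where $\zeta_i$ lies in an $r$-dimensional manifold $\mathcal M$, and $f,g$ are smooth and common to all agents.

**Definition 1.** Protocol (3) achieves *settled consensus* if, for all initial states $x_i(0)$ and $\zeta_i(0)$, the solution exists for $t\ge0$ and

- (a) $x_i-x_j\to0$ for all $i,j$;
- (b) $u_i\to0$ for all $i$;
- (c) each $\zeta_i$ converges to an equilibrium or a periodic orbit of the unforced system $\dot\zeta=f(\zeta,0)$.

To construct our protocol, let $\mathcal P$ be the space of continuous 1-periodic functions with values of the form

$$
K=\begin{bmatrix}0&H\\G&F\end{bmatrix},\qquad F\in\mathbf R,\quad G\in\mathbf R^{1\times m},\quad H\in\mathbf R^{p}.
$$

The trigonometric polynomials with rational coefficients are dense in $\mathcal P$. List them so that each occurs infinitely often, and replace the $k$th entry by zero if the absolute values of its coefficients sum to more than $k$. The resulting sequence $K_1,K_2,\dots$ satisfies $\|K_k\|_\infty\le k$, and each of its tails is dense in $\mathcal P$.

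Let $D_k=2^{k^2}$. Fix a smooth function $\rho:\mathbf R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Set $K(d,\tau)=K_1(\tau)$ for $d\le D_2$. For $k\ge2$ and $D_k\le d\le D_{k+1}$, set

$$
K(d,\tau)=[1-\rho(d/D_k)]K_{k-1}(\tau)+\rho(d/D_k)K_k(\tau).
$$

Then $K$ is smooth, and

$$
K(d,\cdot)=K_k\ \text{ for } 2D_k\le d\le D_{k+1},\qquad \|K(d,\cdot)\|_\infty\le k\ \text{ for } d\le D_{k+1}. \tag{4}
$$

With $F,G,H$ denoting the blocks of $K(d,\tau)$, the protocol is

$$
\begin{aligned}
\dot w_i&=F(d_i,\tau_i)w_i+G(d_i,\tau_i)z_i,\\
\dot d_i&=w_i^2+\|z_i\|^2,\\
\dot\tau_i&=1,\\
u_i&=H(d_i,\tau_i)w_i,
\end{aligned} \tag{5}
$$

where $w_i,d_i\in\mathbf R$ and $\tau_i\in\mathbf R/\mathbf Z$. It has order three and depends only on $m$ and $p$.

Stack the agents' variables and define the consensus error $\xi=(Q\otimes I_n)x$. Property (a) is equivalent to $\xi\to0$, and

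$$
\dot\xi=(I_{N-1}\otimes A)\xi+(Q\otimes B)u+(Q\otimes I_n)\omega,\qquad z=(L(t)Q^T\otimes C)\xi. \tag{6}
$$

Put $\eta_i=[z_i^T,w_i]^T$ and $\theta_i=\tau_i(0)$. Then (5) becomes

$$
\begin{bmatrix}u_i\\\dot w_i\end{bmatrix}=K(d_i,t+\theta_i)\eta_i,\qquad \dot d_i=\|\eta_i\|^2. \tag{7}
$$

For $K^*\in\mathcal P$, the *reference loop* is the linear system with state $(\xi,w)$ formed by (6) with $\omega=0$ and

$$
\begin{bmatrix}u_i\\\dot w_i\end{bmatrix}=K^*(t+\theta_i)\eta_i. \tag{8}
$$

It is used only in the analysis.

**Lemma 5.** *Under Assumptions 1 and 2, for any phases $\theta_1,\dots,\theta_N$ there is a $K^*\in\mathcal P$ that makes the reference loop UES.*

*Proof.* *Step 1: Reduction to a minimal realization.* In Kalman coordinates,

$$
A=\begin{bmatrix}A_1&*&*\\0&A_2&*\\0&0&A_3\end{bmatrix},\qquad
B=\begin{bmatrix}B_1\\B_2\\0\end{bmatrix},\qquad
C=\begin{bmatrix}0&C_2&C_3\end{bmatrix},
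$$

where $(A_2,B_2,C_2)$ is minimal. Assumption 1 makes $A_1$ and $A_3$ Hurwitz. The reference loop is block triangular, and its diagonal blocks are $I\otimes A_1$, the reference loop of $(A_2,B_2,C_2)$, and $I\otimes A_3$. If the minimal part is absent, take $F=-1$, $G=0$, $H=0$. Otherwise, by Lemma 2, we may assume that $(A,B,C)$ is minimal.

*Step 2: An ideal cycle.* By Lemma 1, there is an $\epsilon>0$ such that $P_L=I-\epsilon QLQ^T$ has spectral radius less than one for each of the finitely many Laplacians $L$. For $l=1,\dots,n$, consider the maps

$$
\begin{aligned}
\text{erase:}\quad&(\xi,w)\mapsto(\xi,\,0),\\
\text{read } l:\quad&(\xi,w)\mapsto(\xi,\ w+(LQ^T\otimes e_l^T)\xi),\\
\text{write } l:\quad&(\xi,w)\mapsto(\xi-\epsilon(Q\otimes e_l)w,\ w).
\end{aligned} \tag{9}
$$

Applied in this order, they multiply $\xi$ by $I-\epsilon QLQ^T\otimes e_le_l^T$. Since $e_l^Te_j=0$ for $l\ne j$, the whole cycle $l=1,\dots,n$ has the matrix

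$$
\Phi_L=\begin{bmatrix}P_L\otimes I_n&0\\ *&0\end{bmatrix}.
$$

Fix a positive integer $\nu$ such that $\|\Phi_L^\nu\|\le1/4$ for every $L$.

*Step 3: Pulses.* Let $\varphi(\sigma)=6\sigma(1-\sigma)$ on $[0,1]$ and $\varphi=0$ elsewhere. For $0<h\le1$, define

$$
W_o=\int_0^h\varphi(s/h)e^{A^Ts}C^TCe^{As}ds,\qquad
W_c=\int_0^h\varphi(s/h)e^{-As}BB^Te^{-A^Ts}ds.
$$

Both matrices are positive definite by minimality. The substitution $s=h\sigma$ shows that they extend to entire functions of $h$. Their determinants therefore vanish to finite order at $h=0$. By Cramer's rule, their inverses are bounded by a constant times a fixed power of $1/h$.

Define continuous pulses, supported in $[0,h]$, by

$$
\begin{aligned}
F^h(s)&=-h^{-2}\varphi(s/h),\\
G_l^h(s)&=\varphi(s/h)\,e_l^TW_o^{-1}e^{A^Ts}C^T,\\
H_l^h(s)&=-\epsilon\,\varphi(s/h)\,B^Te^{-A^Ts}W_c^{-1}e_l.
\end{aligned} \tag{10}
$$

They are bounded by $ch^{-\kappa}$, with $c,\kappa$ independent of $h$, and satisfy

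$$
\int_0^hF^h\,ds=-\frac1h,\qquad
\int_0^hG_l^hCe^{As}ds=e_l^T,\qquad
\int_0^he^{-As}BH_l^h\,ds=-\epsilon e_l. \tag{11}
$$

Let $T=9nh$, and divide $[0,T]$ into $3n$ *windows* of length $3h$. Place $F^h$, $G_l^h$, and $H_l^h$ in the middle thirds of windows $3l-2$, $3l-1$, and $3l$, respectively, with all other entries zero. Let $K^*$ be the $T$-periodic extension.

*Step 4: Alignment of the clocks.* By Lemma 3, there are arbitrarily large integers $q$ such that every $q\nu\theta_i$ is within $1/(9n)$ of an integer. For such a $q$, set $h=1/(9n\nu q)$. Then $T=1/(\nu q)$, so $K^*\in\mathcal P$. Each $\theta_i$ is within $h$ of a multiple of $T$, which gives

$$
K^*(t+\theta_i)=K^*(t-\delta_i),\qquad |\delta_i|\le h.
$$

Thus every agent's pulse stays inside its window. In particular, no agent applies an input while another is reading.

*Step 5: Contraction.* Consider a window $[t_0,t_0+3h]$. Write $x_i,w_i$ for the initial values and $x_i^+,w_i^+$ for the final values. By (11),

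$$
\begin{aligned}
\text{erase:}\quad&x_i^+=e^{3Ah}x_i,&&w_i^+=e^{-1/h}w_i,\\
\text{read } l:\quad&x_i^+=e^{3Ah}x_i,&&w_i^+=w_i+e_l^Te^{A(h+\delta_i)}\textstyle\sum_jl_{ij}x_j,\\
\text{write } l:\quad&x_i^+=e^{3Ah}x_i-\epsilon e^{A(2h-\delta_i)}e_lw_i,&&w_i^+=w_i.
\end{aligned}
$$

Only the formula for $w_i^+$ in the second line requires a constant graph. In the coordinates $(\xi,w)$, these maps tend to (9) as $h\to0$, uniformly over $|\delta_i|\le h$.

Call each interval $[j/q,(j+1)/q]$ a *block*. A block consists of $3n\nu$ windows, a number independent of $q$. Hence, for large $q$, a block with no switch in its interior has a transition matrix within $1/4$ of some $\Phi_L^\nu$. Its norm is then at most $1/2$.

If the graph switches in a read window, $\xi$ still evolves freely. The pulse bound shows that the increment of $w$ is at most a constant times $h^{-\kappa}\|\xi(t_0)\|$. Therefore every block has a transition matrix of norm at most $c_1q^{\kappa_1}$, where $c_1\ge1$ and $\kappa_1\ge0$ are independent of $q$.

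Between consecutive integer times there are $q$ blocks, and at most $J$ have a switch in their interior. The transition matrix over this unit interval has norm at most

$$
(c_1q^{\kappa_1})^J\,2^{-(q-J)}.
$$

Fix an admissible $q$ so large that this is at most $1/2$. The coefficients of the reference loop are then bounded, so the loop is UES. ∎

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\omega_i\in L_2$ for all $i$. Then protocol (5) achieves settled consensus for the agents (1). In particular, from every initial state, $x_i-x_j\to0$, $u_i\to0$, $w_i\to0$, and each $d_i$ has a finite limit.*

*Proof.* Fix an initial state and consider the maximal solution. Take $K^*$ from Lemma 5 for the phases $\theta_i=\tau_i(0)$, and define

$$
\Delta_i=[K(d_i,t+\theta_i)-K^*(t+\theta_i)]\eta_i.
$$

The actual closed loop is the reference loop driven by $\Delta$ and $\omega$. Since $L(t)$ is bounded, Lemma 2 gives constants $c_0,\gamma>0$ such that

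$$
\|\eta\|_t\le c_0+\gamma\|\Delta\|_t \tag{12}
$$

throughout the interval of existence. Every tail of $(K_k)$ is dense, so we can choose $k$ with

$$
\begin{gathered}
\|K_k-K^*\|_\infty\le\frac1{2\gamma},\qquad k\ge\|K^*\|_\infty,\qquad D_k\ge\max_i|d_i(0)|,\\
2^k>2c_0+4\gamma k\sqrt{3N}.
\end{gathered} \tag{13}
$$

We claim that no $d_i$ reaches $D_{k+1}$. Otherwise, let $t^*$ be the first time at which one does. For each agent $i$, split $[0,t^*]$ into two parts.

- The times with $d_i<2D_k$ form an initial interval. On it, (7) gives $\int\|\eta_i\|^2dt\le3D_k$, and (4) gives $\|\Delta_i\|\le2k\|\eta_i\|$.
- At the remaining times, $K(d_i,\cdot)=K_k$, so $\|\Delta_i\|\le\|\eta_i\|/(2\gamma)$.

Summing the squared bounds over the agents and taking square roots yields

$$
\|\Delta\|_{t^*}\le\frac{1}{2\gamma}\|\eta\|_{t^*}+2k\sqrt{3ND_k}.
$$

By (12) and (13),

$$
\|\eta\|_{t^*}\le2c_0+4\gamma k\sqrt{3ND_k}<2^k\sqrt{D_k}.
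$$

However, the agent that reaches $D_{k+1}$ gives $\|\eta\|_{t^*}^2\ge D_{k+1}-D_k\ge4^kD_k$. This contradiction proves the claim.

The gains in (5) are therefore bounded by $k$. Thus $(x,w)$ satisfies a linear equation with bounded coefficients and $L_2$ forcing, and the solution exists for all $t\ge0$. Each $d_i$ is nondecreasing and bounded, so it has a limit $d_i^\infty$. Hence $\eta\in L_2$ and $\Delta\in L_2$.

Lemma 2 now gives $(\xi,w)\to0$, and so $u_i\to0$. Finally, the protocol state converges to the periodic orbit $\{w=0,\ d=d_i^\infty\}$ of the unforced protocol. ∎

**Remark 1.** Searching a dense set at a speed given by the signal energy is Mårtensson's idea [8]. Here the agents search independently and need never use the same gain at the same time. An agent that lags in the search has seen little energy, so its deviation from (8) is a correspondingly small disturbance.

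**Remark 2.** Assumption 1 is necessary for consensus under any protocol (3). An uncontrollable mode of $x_i-x_j$ is unaffected by the inputs. Adding an unobservable mode to one initial state changes neither $z$ nor $u$. Both kinds of modes must therefore decay on their own.

**Remark 3.** The map $(w,d,\tau)\mapsto(e^w\cos2\pi\tau,\ e^w\sin2\pi\tau,\ d)$ identifies the state space of (5) with an open subset of $\mathbf R^3$. The circular clock therefore requires no additional real state.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold. Let agent 1 be a leader that has no incoming edges and applies an unknown input $u_1\in L_2$. If the other agents use (5), then for each of them $x_i-x_1\to0$, $u_i\to0$, and $d_i$ converges.*

*Proof.* Attach to the leader a fictitious copy of (5) with $w_1(0)=0$. Since $z_1\equiv0$, its output is zero. Include $Bu_1$ in $\omega_1$ and apply Theorem 1. ∎

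## IV. A Lower Bound on the Protocol Order for Leader-Follower Graphs

In this section $\omega_i=0$, and the protocol may be designed from the agent model. For $n\ge4$, consider the agents

$$
y_i^{(n)}=y_i^{(n-1)}+y_i+u_i,\qquad x_i=[y_i,\dot y_i,\dots,y_i^{(n-1)}]^T. \tag{14}
$$

This realization is minimal, with $CB=0$ and $\operatorname{tr}A=1$. Its transfer function is $1/\chi(\lambda)$, where

$$
\chi(\lambda)=\lambda^n-\lambda^{n-1}-1.
$$

By Descartes' rule, $\chi$ has exactly one positive root, counted with multiplicity. It has no root on the imaginary axis. Indeed, $\chi(0)=-1$, and at any other imaginary $\lambda$, one of $\lambda^n,\lambda^{n-1}$ is real while the other is imaginary and nonzero. Grouping conjugate eigenvalues gives

$$
\det(I-e^{AT})<0\qquad\text{for every }T>0. \tag{15}
$$

Let $\mathcal G_a$ be the two-node graph with $a_{21}=a>0$ and $a_{12}=0$.

**Theorem 2.** *For the agents (14) and protocols of the form (3), the following hold.*

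1. *For each $a>0$, no protocol of order at most one achieves settled consensus on $\mathcal G_a$.*
2. *No single protocol of order two achieves settled consensus on all the graphs $\mathcal G_a$, $a>0$.*

*Proof.* In Steps 1–3, suppose that a protocol of order $r\le2$ achieves settled consensus on a given $\mathcal G_a$.

*Step 1: Reduction to one loop.* Since $z_1\equiv0$, the state $\zeta_1$ follows the unforced system. By (b) and (c), its limit set is an equilibrium or periodic orbit on which $g(\cdot,0)=0$. Start agent 1 on that orbit with $x_1(0)=0$. Then $x_1\equiv0$, and agent 2 obeys

$$
\dot x=Ax+Bg(\zeta,aCx),\qquad \dot\zeta=f(\zeta,aCx). \tag{16}
$$

Every solution of (16) exists for $t\ge0$ and converges to a set $\{0\}\times\Gamma$, where $\Gamma$ is an equilibrium or periodic orbit of the unforced system. Its limit set is nonempty and invariant. A solution in that limit set has $x\equiv0$, so it runs through all of $\Gamma$ and satisfies $Bg(\zeta,0)=0$. Hence $g(\cdot,0)=0$ on $\Gamma$, and $\{0\}\times\Gamma$ is an orbit of (16).

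By Lemma 4, at least one of these limit orbits is not linearly unstable.

*Step 2: This orbit is not an equilibrium.* At an equilibrium $(0,\zeta^*)$, let $\alpha$ be the characteristic polynomial of the linearized protocol, and write its transfer function as $\beta/\alpha$. Then $\alpha$ is monic of degree $r$, and $\deg\beta\le r$. The Jacobian of (16) has characteristic polynomial

$$
\chi\alpha-a\beta=\lambda^{n-1}(\lambda-1)\alpha(\lambda)-[\alpha(\lambda)+a\beta(\lambda)]. \tag{17}
$$

The bracket has degree at most $2<n-1$, so all coefficients of $(\lambda-1)\alpha(\lambda)$ appear unchanged in (17). They sum to zero and the leading one is $1$, so one is negative. A real monic polynomial with all roots in the closed left half-plane has nonnegative coefficients. Thus every such equilibrium is linearly unstable.

*Step 3: The unforced protocol has a hyperbolic attracting cycle.* Let $\Gamma$ be any periodic orbit of the unforced system, with period $T$, on which $g(\cdot,0)=0$. Then $\{0\}\times\Gamma$ is an orbit of (16) for every real value of $a$. In a smooth frame along one traversal of $\Gamma$, its variational equation has the coefficient matrix

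$$
\begin{bmatrix}A+aBg_z(t)C&Bg_\zeta(t)\\ af_z(t)C&S(t)\end{bmatrix}. \tag{18}
$$

Here $S(t)$ is the coefficient matrix of the unforced variational equation. None of $S,f_z,g_z,g_\zeta$ depends on $a$.

Let $\Psi_\Gamma(a)$ be the monodromy operator of $\{0\}\times\Gamma$. Let $\mu_\Gamma$ be the determinant of the unforced monodromy operator of $\Gamma$. Thus $\mu_\Gamma=1$ if $r=1$, and $\mu_\Gamma$ is the nontrivial Floquet multiplier if $r=2$. Since $CB=0$, the trace of (18) is independent of $a$. Liouville's formula gives

$$
\det\Psi_\Gamma(a)=\det\Psi_\Gamma(0)=e^{T}\mu_\Gamma.
$$

For the orbit found in Step 1, all multipliers have modulus at most one, so $|\mu_\Gamma|\le e^{-T}<1$. This forces $r=2$ and proves part 1.

*Step 4: Choice of a weight.* Suppose now that one protocol of order two works for every $a>0$. Let $\mathcal F$ be the family of periodic orbits $\Gamma$ of the unforced system with $|\mu_\Gamma|<1$ and $g(\cdot,0)=0$ on $\Gamma$. These orbits have disjoint nonempty open basins, so $\mathcal F$ is countable.

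For each $\Gamma\in\mathcal F$, choose a point $\zeta_0\in\Gamma$ and a short arc $\Sigma$ transverse to $\Gamma$ there. Identify $\mathbf R^n\times\Sigma$ near $(0,\zeta_0)$ with a neighborhood of the origin in $\mathbf R^{n+1}$. Let $R_a$ be the return map of (16) on this section, with return time near $T$, and put

$$
\Lambda_\Gamma(a)=\det\big(I-DR_a(0)\big).
$$

Since (18) is affine in $a$, the operator $\Psi_\Gamma(a)$ is real analytic on $\mathbf R$. The derivative $DR_a(0)$ is obtained from it by restriction to the section and projection along $(0,f(\zeta_0,0))$. Hence $\Lambda_\Gamma$ is also real analytic. At $a=0$, the matrix (18) is block triangular, so (15) gives

$$
\Lambda_\Gamma(0)=(1-\mu_\Gamma)\det(I-e^{AT})<0.
$$

Each $\Lambda_\Gamma$ therefore has only countably many zeros. Choose $a_0>0$ that is a zero of none of them.

By Steps 1–3, there is a $\Gamma\in\mathcal F$ for which all eigenvalues of $DR_{a_0}(0)$ lie in the closed unit disc. Each real eigenvalue and each conjugate pair contributes a nonnegative factor to $\Lambda_\Gamma(a_0)$. By the choice of $a_0$ and continuity at zero, there is an $a_1\in(0,a_0)$ such that

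$$
\Lambda_\Gamma(a_1)<0<\Lambda_\Gamma(a_0). \tag{19}
$$

*Step 5: A degree argument.* By the implicit function theorem and compactness of $[a_1,a_0]$, the maps $R_a$ are defined on a common closed ball $\mathcal B$ about the origin and are jointly smooth in $a$ and the state. Since $\mu_\Gamma\ne1$, we may shrink $\mathcal B$ so that $\zeta_0$ is the only fixed point of the unforced return map on the corresponding part of $\Sigma$.

For $a\in[a_1,a_0]$, a fixed point of $R_a$ in $\mathcal B$ gives a periodic solution of (16). Consensus forces $x\equiv0$ on this solution. Its $\zeta$ component is then a fixed point of the unforced return map, so it equals $\zeta_0$. Thus the origin is the only fixed point of $R_a$ in $\mathcal B$.

By homotopy invariance, the Brouwer degree $\deg(I-R_a,\mathcal B,0)$ is the same at $a_1$ and $a_0$. At these two values it equals the sign of $\Lambda_\Gamma(a)$. This contradicts (19) and proves part 2. ∎

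**Corollary 2.** *For the agents (14), the least order of a protocol (3) achieving settled consensus is two on one known graph $\mathcal G_a$, and three on all the graphs $\mathcal G_a$. Consequently, three is the least $r$ such that every stabilizable and detectable agent admits a protocol (3) of order at most $r$ achieving settled consensus on all weighted graphs with a directed spanning tree.*

*Proof.* By Theorems 1 and 2, it remains to construct an order-two protocol for a known $\mathcal G_a$. Take $K^*$ from Lemma 5 with zero phases, and implement (8) with the states $(w_i,\tau_i)$.

The closed loop is block triangular in $(x_2-x_1,w_2)$ and $w_1$. The first diagonal block involves only $K^*(t+\theta_2)$, and the second only $K^*(t+\theta_1)$. Both are UES for zero phases. Changing a phase only shifts time in one periodic block, so both are UES for all phases. Lemma 2 completes the proof. ∎

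**Remark 4.** Step 2 is an instance of the obstruction in [10], and Step 5 is the degree argument behind Krasnosel'skii's bifurcation theorem [18]. Together with Step 3, they explain the three states of (5). Equilibria are unstable, so a clock is needed. The agent expands volume, so a contracting state is needed. A protocol with only these two states sustains a periodic disagreement for some edge weight.

**Remark 5.** The weight $a$ can be absorbed into $C$. Hence a model-free protocol needs three states for settled consensus even on the single two-node graph with unit weight.

## V. Examples

*Example 1.* For double integrators with position output, $Ce^{As}=[1,\ s]$ and $e^{-As}B=[-s,\ 1]^T$. With $\sigma=s/h$, the pulses (10) are

$$
G_1^h=\frac{\varphi(\sigma)(6-10\sigma)}{h},\qquad
G_2^h=\frac{\varphi(\sigma)(20\sigma-10)}{h^2},\qquad
H_1^h=\epsilon G_2^h,\qquad H_2^h=-\epsilon G_1^h.
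$$

The identities (11) follow because the moments of $\varphi$ of orders $0,1,2$ are $1,\ 1/2,\ 3/10$. In the reference loop, the memory first stores the relative position and corrects the position. It is then erased and reused for the velocity.

*Example 2.* The agent $y^{(4)}=y^{(3)}+y+u$ is exponentially unstable and has relative degree four, so it lies outside the communication-free design of [6]. The protocol of [1] uses nine states, the model, absolute outputs, and messages. Protocol (5) uses three states and relative outputs alone. By Corollary 2, no protocol (3) of lower order achieves settled consensus for this agent on all weighted graphs with a directed spanning tree.

## VI. Conclusion

One smooth three-state protocol achieves consensus from relative outputs for all identical stabilizable and detectable linear agents with given numbers of inputs and outputs. It works on directed graphs with a spanning tree, including finite families that switch at a bounded rate. Among smooth time-invariant settling protocols that use only relative outputs on weighted graphs, three is optimal in the worst case, even when the model is known.

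The dense search may produce very large transients. We have not treated unequal clock rates, persistent disturbances, or the leader with a merely bounded input considered in [1]. The lower bound uses the settling requirement, and we do not know whether it remains valid when condition (c) is weakened to boundedness of the protocol states.
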